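\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Regret}}

\title{The Performative Stability of Online Algorithms by Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor that informs decisions changes the population on which it will
later be retrained. Farina and Perdomo \cite{FP26a} showed that every no-regret
learner copes with this feedback: however the population responds, the uniform
mixture of the learner's iterates is approximately performatively stable, both
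in expectation and with high probability. Their proof rests on a martingale
decomposition and martingale concentration. We give a shorter, self-contained
proof with the same hypotheses and constants. A regret bound holds on every
run, so it survives conditioning on any event. Given an event of probability
$p$, the average regret and the stability gap are means of the same function
under two distributions whose relative entropy is exactly $\log(1/p)/T$.
Conditioning on the sure event yields the guarantee in expectation, and
conditioning on failure yields the guarantee with high probability.
\end{abstract}

\tableofcontents

\section{Introduction}

People react to the predictions made about them. Drivers avoid a road that is
forecast to be busy, and borrowers adjust their finances to suit a credit
score. A learner that retrains in such an environment is fitting data that its
earlier models helped to produce.

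Perdomo, Zrnic, Mendler-D\"unner, and Hardt \cite{PZMH20} call this setting
\emph{performative prediction}. Its basic equilibrium notion is
\emph{performative stability}, which asks that a model be a best response to
the data it induces. A single stable model need not exist, and it can be
PPAD-hard to find when it does \cite{ACP26}. Farina and Perdomo \cite{FP26a}
removed both obstacles by passing to mixtures. They proved that the uniform
mixture of the iterates of any no-regret algorithm is approximately stable, with
no restriction on how models affect data.

This paper gives a simpler proof of their theorem. In place of tracking how
sampling errors accumulate over time, we condition on the learner having failed
and look at one random round. The regret bound still holds under this
conditioning. Bayes' rule and a telescoping sum then show that failure must have
been unlikely.

\subsection{Contributions}

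Models are indexed by a set $\Theta\subseteq\R^d$. Deploying $\theta$ produces
data $z\sim\cD(\theta)$, and $\ell(z;\theta)$ is the loss of $\theta$ on $z$.
The distribution map $\cD(\cdot)$ is arbitrary.

\begin{definition}[\cite{PZMH20,FP26a}]
A distribution $\mu$ over $\Theta$ is $\eps$-performatively stable if
\[
  \E_{\theta\sim\mu,\,z\sim\cD(\theta)}\big[\ell(z;\theta)-\ell(z;u)\big]
  \le\eps \qquad\text{for every } u\in\Theta .
\]
We call the left-hand side the stability gap of $\mu$ against $u$.
\end{definition}

We obtain both guarantees of \cite{FP26a} from a single inequality.

\begin{theorem}[Informal]
Let losses be bounded by $B$, and let $\mu$ be the uniform mixture of $T$
iterates of a no-regret learner. Conditioned on any event of probability $p$,
the expected stability gap of $\mu$ against a fixed model is at most
$\Reg_T/T+2B\sqrt{2\log(1/p)/T}$.
\end{theorem}

The derivation consists of Bayes' rule, a telescoping sum, and one use of
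Pinsker's inequality, whose short proof we include. No cited result is used in
it. It needs no martingale concentration theorem, no exponential moments, and no
parameter to optimize. Table~\ref{tab:comparison} lists the steps of the two
proofs when each is written out in full.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Task & \cite{FP26a}, with Azuma--Hoeffding unfolded & This work\\
\midrule
Relate stability to regret & Add and subtract the sampled losses & Bayes' rule\\
 & Verify the martingale property & \\[2pt]
Analytic input & Hoeffding's lemma, conditionally in each round
 & Pinsker's inequality, once\\[2pt]
Combine the rounds & Induction on exponential moments & Telescoping identity\\[2pt]
Obtain a tail bound & Markov's inequality & Substitute the failure event\\
 & Optimize the exponent & \\[2pt]
Cover all comparators & Union bound over a net & Unchanged\\
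\bottomrule
\end{tabular}
\caption{Comparison to the original proof. Hypotheses and constants are the same.}
\label{tab:comparison}
\end{table}

\subsection{Related Work}

\paragraph{Performative prediction.}
The theorem we prove is Theorem~3 of \cite{FP26a}, whose argument adapts the
online-to-batch conversion of Cesa-Bianchi, Conconi, and Gentile \cite{CCG04}.
It is the only earlier proof that we know of. In later work, Farina and Perdomo
\cite{FP26b} derive the existence of stable mixtures for convex losses from the
minimax theorem and compute them with few deployments. That argument does not
address the iterates of an arbitrary no-regret learner. Mandal \cite{Man26}
carries the no-regret approach over to performative reinforcement learning.

\paragraph{Conditioning and relative entropy.}
Our method is classical in information theory. Bounding the probability of an
event through the relative entropy of the conditioned law goes back at least to
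Csisz\'ar \cite{Csi84}. Marton \cite{Mar86,Mar96} combined this idea with
Pinsker's inequality to prove concentration of measure, and her argument is the
closest precedent for ours. Examining a random coordinate after conditioning is
familiar from parallel repetition \cite{Raz98} and from strong converses
\cite{TW20}. Neyman \cite{Ney13} uses entropy in a similar way to bound the
total movement of a sequence of posterior probabilities. We claim no new
concentration inequality. Our contribution is to apply this method to the
reduction from regret to stability. It is especially short there because the
regret bound is unaffected by conditioning, and because sampling from the
mixture already means choosing a random round.

\section{Preliminaries and Technical Background}

The learner interacts with the population for $T\ge1$ rounds. In round $t$ it
deploys $\theta_t\in\Theta$, a deterministic function of $z_1,\dots,z_{t-1}$.
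It then observes $z_t$, whose law given the past is $\cD(\theta_t)$. We write
$S=(z_1,\dots,z_T)$. All maps are taken to be measurable, logarithms are
natural, and a minimum that is not attained is read as an infimum.

\begin{definition}
The learner has regret at most $\Reg_T$, a fixed number, if on every run
\[
  \sum_{t=1}^T\big[\ell(z_t;\theta_t)-\ell(z_t;u)\big]\le\Reg_T
  \qquad\text{for every } u\in\Theta .
\]
It is a no-regret learner if $\Reg_T=o(T)$.
\end{definition}

Let $\mu$ be the uniform distribution over $\theta_1,\dots,\theta_T$, and let
$\Delta(u)$ be its stability gap against $u$. Both are functions of $S$.
Although regret is small on every run, the gap need not be.

\begin{example}
Let $\Theta=[0,1]$ and $\ell(z;\theta)=(z-\theta)^2$, and let every
$\cD(\theta)$ be uniform on $\{0,1\}$. The learner that starts at $1/2$ and then
plays the mean of the past samples has regret $O(\log T)$. With probability
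$2^{-T}$ all samples equal $1$. On that event $\theta_t=1$ for $t\ge2$, so
$\Delta(1/2)=(T-1)/(4T)$.
\end{example}

A bound on the gap given an event must therefore depend on how rare the event
is. The one analytic fact we need to quantify this is Pinsker's inequality. Its
proof below is standard; see, for example, \cite{BV05}. We use the conventions
$0\log(0/b)=0$, $a\log(a/0)=\infty$ for $a>0$, and $0/0=0\cdot\infty=0$.

\begin{lemma}[Pinsker's inequality]\label{lem:pinsker}
If $F$ and $G$ are nonnegative random variables with mean $1$, then
$\big(\E|F-G|\big)^2\le 2\,\E[F\log(F/G)]$.
\end{lemma}

\begin{proof}
Let $M_s=sF+(1-s)G$. Taylor's formula for $s\mapsto M_s\log(M_s/G)$ gives
\[
  F\log\frac FG=(F-G)+\int_0^1(1-s)\,\frac{(F-G)^2}{M_s}\,ds ,
\]
and this also holds where $F$ or $G$ vanishes. Take expectations. The first term
has mean zero. Since $\E M_s=1$, Cauchy--Schwarz gives
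$\E[(F-G)^2/M_s]\ge(\E|F-G|)^2$ for $0<s<1$.
\end{proof}

\section{Performative Stability by Conditioning}

\subsection{Main Result}

An $\eta$-net is a set $\cN_\eta\subseteq\Theta$ that has a point within
Euclidean distance $\eta$ of each point of $\Theta$. We take it to be finite,
since otherwise the second bound below is vacuous.

\begin{theorem}[Farina and Perdomo \cite{FP26a}]\label{thm:main}
Suppose that $|\ell|\le B$ and that the learner has regret at most $\Reg_T$. Set
$\eta=\Reg_T/T$. The following hold for every distribution map $\cD(\cdot)$.
\begin{enumerate}
\item[(a)] The mixture $\mu$, averaged over $S$, is $\eta$-performatively stable:
\[
  \underset{S,\,\theta\sim\mu,\,z\sim\cD(\theta)}{\E}\ell(z;\theta)
  \le\min_{u\in\Theta}\
  \underset{S,\,\theta\sim\mu,\,z\sim\cD(\theta)}{\E}\ell(z;u)
  +\frac{\Reg_T}{T}.
\]
\item[(b)] If also $\ell(z;\cdot)$ is $L$-Lipschitz for every $z$, then for any
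$\eta$-net $\cN_\eta$ and any $\delta\in(0,1)$, with probability at least
$1-\delta$ over $S$,
\[
  \underset{\theta\sim\mu,\,z\sim\cD(\theta)}{\E}\ell(z;\theta)
  \le\min_{u\in\Theta}\underset{\theta\sim\mu,\,z\sim\cD(\theta)}{\E}\ell(z;u)
  +(1+L)\frac{\Reg_T}{T}
  +2B\sqrt{\frac{2\log(|\cN_\eta|/\delta)}{T}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $u\in\Theta$ and an event $A$, determined by $S$, of probability $p>0$. We
show that
\begin{equation}\label{eq:key}
  \E[\Delta(u)\mid A]\le\eta+2B\sqrt{\frac{2\log(1/p)}{T}} .
\end{equation}
Let $\tau$ be uniform on $\{1,\dots,T\}$ and independent of $S$, and put
\[
  r_t=\ell(z_t;\theta_t)-\ell(z_t;u),
  \qquad
  w_t=\Pr[A\mid z_1,\dots,z_t]\,/\,p .
\]
Each $w_t$ has mean $1$. Bayes' rule says that $\E[Y\mid A]=\E[w_tY]$ when $Y$
is a function of $z_1,\dots,z_t$.

The average of the terms $r_t$ is at most $\eta$ on every run, and Bayes' rule
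gives $r_t$ the weight $w_t$. The gap $\Delta(u)$ is the average of the terms
$\bar r_t=\E[r_t\mid z_1,\dots,z_{t-1}]$. These are known one round earlier, so
$\E[\bar r_t\mid A]=\E[w_{t-1}\bar r_t]=\E[w_{t-1}r_t]$. Averaging over $t$,
\begin{equation}\label{eq:shift}
  \E[w_\tau r_\tau]\le\eta
  \qquad\text{and}\qquad
  \E[w_{\tau-1}r_\tau]=\E[\Delta(u)\mid A].
\end{equation}
Since $w_0=1$, and $w_T=1/p$ on $A$, the relative entropy of these two weights
telescopes:
\begin{equation}\label{eq:telescope}
  \E\Big[w_\tau\log\frac{w_\tau}{w_{\tau-1}}\Big]
  =\frac1T\sum_{t=1}^T\E\big[\log w_t-\log w_{t-1}\bigm| A\big]
  =\frac{\log(1/p)}{T}.
\end{equation}
(The first equality is Bayes' rule again. All terms are finite because
$\E[\,|\log w_t|\mid A]=\E[w_t|\log w_t|]$ and $0\le w_t\le1/p$.) By
\eqref{eq:shift} and $|r_\tau|\le2B$, we have
$\E[\Delta(u)\mid A]\le\eta+2B\,\E|w_\tau-w_{\tau-1}|$. Lemma~\ref{lem:pinsker}
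and \eqref{eq:telescope} now give \eqref{eq:key}.

For (a), take $A$ to be the sure event. Then $\E\,\Delta(u)\le\eta$ for every $u$.

For (b), let $\eps=2B\sqrt{2\log(|\cN_\eta|/\delta)/T}$ and take
$A=\{\Delta(u)>\eta+\eps\}$. If $\Pr[A]\ge\delta/|\cN_\eta|$, then
\eqref{eq:key} gives $\E[\Delta(u)\mid A]\le\eta+\eps$, contradicting the
definition of $A$. By a union bound, with probability at least $1-\delta$ we
therefore have $\Delta\le\eta+\eps$ on all of $\cN_\eta$. As $\Delta$ is
$L$-Lipschitz, this implies $\Delta\le(1+L)\eta+\eps$ on all of $\Theta$.
\end{proof}

Equation \eqref{eq:shift} says that regret and stability differ only by a shift
of one round in the weight. Without conditioning, all weights equal $1$ and the
shift has no effect, so this equation alone proves (a). Conditioning spreads
$\log(1/p)$ units of information over $T$ rounds, and by \eqref{eq:telescope}
the shift costs exactly one round's share.

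\paragraph{Comparison to prior work.}
The proof in \cite{FP26a} writes $\Delta(u)$ as the average regret plus the
average of the martingale differences $\bar r_t-r_t$, and then states a tail
bound for the latter. The stated constant is that of the Azuma--Hoeffding
inequality for differences lying in predictable intervals of length $4B$
\cite{Hoe63,Azu67,McD98}. The more familiar form, which uses only
$|\bar r_t-r_t|\le4B$, would lose a factor of two. A self-contained version of
that proof thus includes the exponential-moment argument in
Table~\ref{tab:comparison}, and this is where our saving lies.
Lemma~\ref{lem:pinsker} plays the part of Hoeffding's lemma, to which it is dual
\cite{BG99}. It concerns a single pair of distributions and involves neither
rounds nor adaptivity. The passage to $T$ adaptive rounds is made by the
identity \eqref{eq:telescope}. Part (a) comes down to the tower property in both
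proofs, and our last two sentences, which pass from the net to $\Theta$, follow
\cite{FP26a}.

\subsection{Implications}

The rates in \cite{FP26a} for retraining, gradient descent, and the online
Newton step come from inserting known regret bounds into
Theorem~\ref{thm:main}(a), so they carry over as they stand.

Other choices of $A$ give other guarantees. In part (a) the comparator is fixed
before $S$ is drawn. Conditioning on which comparator turns out to be best lets
it depend on $S$, and gives an entropy bound in the style of Russo and Zou
\cite{RZ16}.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}(b), let $\hat u$ maximize $\Delta$ over
$\cN_\eta$, with ties broken in a fixed order. Let $H\le\log|\cN_\eta|$ be the
Shannon entropy of $\hat u$. Then
\[
  \E_S\Big[\sup_{u\in\Theta}\Delta(u)\Big]\le(1+L)\eta+2B\sqrt{2H/T}.
\]
\end{corollary}

\begin{proof}
Apply \eqref{eq:key} with $A=\{\hat u=u\}$ for each $u$ with
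$p_u=\Pr[\hat u=u]>0$. Averaging and using concavity of the square root,
\[
  \E\,\Delta(\hat u)\le\eta+2B\sum_u p_u\sqrt{2\log(1/p_u)/T}
  \le\eta+2B\sqrt{2H/T}.
\]
Finally, $\sup_u\Delta(u)\le\Delta(\hat u)+L\eta$.
\end{proof}

\section{Applications to Multiplayer Performative Prediction}

The derivation of \eqref{eq:key} used only that $r_t$ is a function of
$z_1,\dots,z_t$ and that
\begin{equation}\label{eq:used}
  |r_t|\le2B,\qquad
  \frac1T\sum_{t=1}^T r_t\le\eta,\qquad
  \Delta(u)=\frac1T\sum_{t=1}^T\E[r_t\mid z_1,\dots,z_{t-1}].
\end{equation}
It therefore also covers the two extensions given in \cite{FP26a}.

In the multiplayer setting \cite{NFD23}, $n$ deterministic learners deploy a
profile $\theta_t=(\theta^1_t,\dots,\theta^n_t)$. Given the past, player $i$
observes $z^i_t\sim\cD^i(\theta_t)$, and the samples of different players may be
correlated. Let $\mu$ be uniform over the $T$ profiles. The gap of player $i$
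against $u\in\Theta^i$ is
\[
  \Delta^i(u)=\E_{\theta\sim\mu,\,z\sim\cD^i(\theta)}
  \big[\ell^i(z;\theta^i)-\ell^i(z;u)\big].
\]

\begin{theorem}[cf.\ {\cite[Theorem 4]{FP26a}}]
Suppose that each player $i$ has $|\ell^i|\le B$ and regret at most $T\eta^i$.
Then $\E\,\Delta^i(u)\le\eta^i$ for all $i$ and $u\in\Theta^i$. If the losses
are also $L$-Lipschitz and $\cN^i$ is an $\eta^i$-net of $\Theta^i$, then with
probability at least $1-\delta$,
\[
  \Delta^i(u)\le(1+L)\eta^i+2B\sqrt{2\log(n|\cN^i|/\delta)/T}
  \qquad\text{for all } i \text{ and } u\in\Theta^i .
\]
\end{theorem}

\begin{proof}
With $z_t=(z^1_t,\dots,z^n_t)$ and
$r_t=\ell^i(z^i_t;\theta^i_t)-\ell^i(z^i_t;u)$, the conditions \eqref{eq:used}
hold for $\Delta^i$ and $\eta^i$. Conclude as in Theorem~\ref{thm:main},
allowing each player failure probability $\delta/n$.
\end{proof}

\section{Applications to Stateful Performative Prediction}

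In the stateful setting \cite{BHK22}, as generalized in \cite{FP26a}, the law
$\cD_t$ of $z_t$ given the past may depend on all of $\theta_1,\dots,\theta_t$.
The gap of the deployed sequence against $u$ is
\[
  \Delta(u)=\frac1T\sum_{t=1}^T
  \E_{z\sim\cD_t}\big[\ell(z;\theta_t)-\ell(z;u)\big].
\]

\begin{theorem}[cf.\ {\cite[Theorem 5]{FP26a}}]
Suppose that $|\ell|\le B$ and that the learner has regret at most $T\eta$. Then
$\E\,\Delta(u)\le\eta$ for every $u$. If the loss is also $L$-Lipschitz, then
with probability at least $1-\delta$,
\[
  \sup_{u\in\Theta}\Delta(u)\le(1+L)\eta+2B\sqrt{2\log(|\cN_\eta|/\delta)/T}.
\]
\end{theorem}

\begin{proof}
The conditions \eqref{eq:used} hold with $r_t=\ell(z_t;\theta_t)-\ell(z_t;u)$,
so the proof of Theorem~\ref{thm:main} applies word for word.
\end{proof}

\section{Discussion and Future Work}

We have derived the reduction from regret to performative stability, together
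with its multiplayer and stateful versions, from one conditional inequality. The
response of the population enters only through the weights $w_t$, and
\eqref{eq:telescope} depends only on the first and last of them. This explains
why no assumption on $\cD(\cdot)$ is needed.

Farina and Perdomo ask whether their $\widetilde O(1/T)$ rates can also be
obtained with high probability. We do not settle this question. In our proof the
entropy calculation is exact and already of order $1/T$. The square root appears
only when we bound $r_\tau$ by its range and apply Pinsker's inequality. It
would be interesting to know for which learners a comparison that uses the
variance of $r_\tau$ recovers the faster rate.

\end{document}
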